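\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,paralist}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\textup{d}}
\newcommand{\ddt}{\frac{\textup{d}}{\textup{d}t}}
\newcommand{\ess}{\textup{ess}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}

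\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Resonances and Boundary Stabilization of Diagonal Multi-Dimensional Hyperbolic Balance Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear hyperbolic balance laws with a smooth diagonal principal part on a bounded domain in $\R^d$. Herty and Thein stabilize such systems under a dissipativity condition on the whole coupling matrix. We impose this condition only on those groups of components whose space--time velocity fields violate H\"ormander's bracket condition. Below the corresponding decay rate, stabilizability is then equivalent to a Hautus test and is achieved by a feedback of finite rank. The test holds for generic couplings, even with one scalar control, if broken characteristics from an open control region reach almost every point. For an open and dense set of velocity fields we characterize stabilizability without any dissipativity assumption. Examples include unstable systems which are stabilized at every rate from an arbitrarily small boundary patch.
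\end{abstract}

\section{Introduction}

In one space dimension the boundary stabilization of hyperbolic balance laws is well understood. Weighted $L^2$ Lyapunov functions apply to dissipative or small source terms \cite{BC}, and backstepping handles large ones \cite{HDVK}.

In several dimensions, Herty and Thein \cite{HT1} introduced a Lyapunov function for systems with diagonal coefficient matrices. They proved its exponential decay, provided that the weights solve certain transport equations and the coupling satisfies a dissipativity inequality with these weights. The method has been carried over to symmetric systems \cite{HT2}, to relaxation and kinetic models \cite{YY1,YY2} and to quasilinear systems \cite{Yang}. Its structural limitations in two dimensions, and $H^1$ functionals as a remedy, are studied in \cite{BH}. In the $L^2$ approach vanishing inflow is always an admissible boundary law. It therefore applies only to systems which are already stable with zero inflow.

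Large couplings have been treated under restrictions on the velocities. Belhadjoudja \cite{Bel} obtains finite-time stabilization when all velocities are constant multiples of one non-trapping field, and leaves the non-collinear case open. Li, L\"u, Wang and Yang \cite{LLWY} prove exact controllability under a condition which, for diagonal systems, requires one function to decrease strictly along all velocities. In both works the control is an arbitrary function on the entire inflow boundary of the controlled components.

In this work we strengthen the main theorem of \cite{HT1} in three respects. First, dissipativity is needed only on \emph{resonant} groups of components, which are defined by a Lie bracket condition. The remaining couplings may be arbitrarily large. They create only finitely many slowly decaying or growing modes, and these can be removed exactly when a Hautus test holds. Second, under an accessibility condition this test holds for generic couplings, with a single scalar control. Most characteristics may miss the control region. Third, for an open and dense set of velocity fields no two components are resonant. We then obtain a necessary and sufficient condition for stabilizability at a given rate, with trapped characteristics allowed.

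Several of our tools are classical. The reduction to finitely many modes goes back to Triggiani \cite{Tri}. Compactness of couplings is known for one-dimensional systems with distinct speeds \cite{NRL} and for repeated scattering in neutron transport \cite{Jor,Vid}. We use the defect measures of G\'erard and Tartar \cite{Ger,Tar}; for the role of resonances in compensated compactness see \cite{JMR}. Proving generic properties by perturbing eigenfunctions is familiar from elliptic theory \cite{Uhl}, and accessibility plays a similar part in Lin's structural controllability \cite{Lin}. The two main steps of this paper are the bracket criterion of Lemma \ref{lem:cc} and the index argument of Section \ref{sec:generic}, which takes the place of a unique continuation theorem.

The result is stated in Section \ref{sec:thm} and proved in Section \ref{sec:prf}. Section \ref{sec:app} treats particular classes of velocities and an example.

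\section{Stabilization of Balance Laws with Non-Dissipative Coupling}\label{sec:thm}

Let $\Omega\subset\R^d$ be a bounded connected open set with $C^1$ boundary and outer normal $\bn$. Let $\ba_1,\dots,\ba_n$ be $C^\infty$ vector fields on $\R^d$. Only their values on $\Ob$ matter, so we may assume that their flows $\Phi_i^t$ are complete. The fields may have zeros. Let $\bB=(b_{ij})\in C(\Ob;\R^{n\times n})$. We put $\Gamma_i^\pm:=\{\bx\in\partial\Omega\mid\pm\ba_i\cdot\bn>0\}$ and split $\Gamma_i^-$ into a measurable, possibly empty, controlled part $\cC_i$ and the rest $\mathcal{Z}_i$. As in \cite{HT1}, the problem for $\bw=(w_1,\dots,w_n)^T$ is
\begin{align}\label{eq:sys}
\begin{dcases}
\partial_tw_i+\ba_i(\bx)\cdot\nabla w_i+(\bB(\bx)\bw)_i=0 &\text{in }(0,\infty)\times\Omega,\\
w_i=u_i\ \text{ on }\cC_i,\qquad w_i=0\ \text{ on }\mathcal{Z}_i, &i=1,\dots,n,\\
\bw(0,\cdot)=\bw_0.
\end{dcases}
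\end{align}
The state space is $H:=L^2(\Omega)^n$. The control $\bu(t)$ takes its values in a prescribed closed subspace
\[
U_0\subset U:=\prod_{i=1}^nL^2(\cC_i;|\ba_i\cdot\bn|\dd\sigma).
\]
Let $\mathbf{1}\in U$ be equal to one on every $\cC_i$. The case $U_0=\R\mathbf{1}$, that is $u_i(t,\bx)=u(t)$, is called the \emph{scalar control}.

Solutions are understood along characteristics. The map $(s,\by)\mapsto\Phi_i^s(\by)$ on $\R\times\partial\Omega$ has the Jacobian $|\ba_i\cdot\bn|\det D\Phi_i^s$. Hence almost every characteristic meets $\partial\Omega$ only transversally. This change of variables and Duhamel's formula give the following standard facts, cf.\ \cite{Bar}.

For $\bw_0\in H$ and $\bu\in L^2(0,T;U)$ there is a unique solution $\bw\in C([0,T];H)$. The solution and its outflow traces in $L^2(|\ba_i\cdot\bn|\dd\sigma\dd t)$ depend continuously on the data, and integration by parts is valid. The same holds with an additional source in $L^2(0,T;H)$. For $\bu=0$ the solutions form a $C_0$-semigroup $S(t)$. The adjoint semigroup has the generator
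\[
(G\psi)_i=\nabla\cdot(\ba_i\psi_i)-(\bB^T\psi)_i,\qquad
D=\{\psi\in H\mid \ba_i\cdot\nabla\psi_i\in L^2(\Omega),\ \psi_i=0\text{ on }\Gamma_i^+\}.
\]
The domain $D$ does not depend on $\bB$ and carries the graph norm. The trace $\gamma\psi:=(\psi_i|_{\cC_i})_i$ is bounded from $D$ to $U$, and solutions of \eqref{eq:sys} satisfy
\begin{align}\label{eq:green}
\ddt\langle\bw,\psi\rangle=\langle\bw,G\psi\rangle+\langle\bu,\gamma\psi\rangle_U,\qquad\psi\in D.
\end{align}
In spectral arguments all spaces are complexified and these pairings are extended bilinearly.

We now formulate the assumptions. Put $X_i:=\partial_t+\ba_i\cdot\nabla$. A nonempty set $J\subset\{1,\dots,n\}$ is \emph{resonant at} $\bx$ if the fields $X_i$, $i\in J$, and their iterated Lie brackets do not span $\R^{1+d}$ at $(t,\bx)$. This does not depend on $t$. Singletons are resonant, and so are nonempty subsets of resonant sets. For weights $\mu_i\in C^1(\Ob)$ and $C_L>0$ let
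\[
\cE:=\diag(e^{\mu_i}),\qquad
\bQ:=\diag\left(\ba_i\cdot\nabla\mu_i+\nabla\cdot\ba_i+C_L\right)\cE-\left(\bB^T\cE+\cE\bB\right).
\]
The hypotheses of \cite[Theorem 2.1]{HT1} imply $\bv^T\bQ\bv\le0$ for all $\bv\in\R^n$, see Remark \ref{rem:HT}. Our weaker condition reads
\begin{align}\label{ass:res}
\bv^T\bQ(\bx)\bv\le0\quad\text{whenever }\bx\in\Ob\text{ and }\{i\mid v_i\neq0\}\text{ is resonant at }\bx.
\end{align}
We use it to estimate the \emph{essential decay rate}
\[
C_*=C_*(\bB):=-\lim_{t\to\infty}\frac2t\log\|S(t)\|_{\ess}\in(-\infty,\infty],
\]
where $\|\cdot\|_{\ess}$ is the distance to the compact operators. We also need the rates
\begin{align}\label{def:ci}
c_i:=\lim_{T\to\infty}\frac1T\inf\left\{\int_0^T\beta_i(\Phi_i^t(\bx))\dd t\ \Big|\ \Phi_i^{[0,T]}(\bx)\subset\Omega\right\},\qquad\beta_i:=2b_{ii}-\nabla\cdot\ba_i,
\end{align}
with $\inf\emptyset=\infty$. In particular $c_i=\infty$ if the transit times of $\ba_i$ through $\Omega$ are bounded.

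If the $\cC_i$ are relatively open, we define
\begin{align*}
\Omega_1&:=\{\Phi_i^s(\by)\mid 1\le i\le n,\ \by\in\cC_i,\ s>0,\ \Phi_i^{(0,s]}(\by)\subset\Omega\},\\
\Omega_{k+1}&:=\{\Phi_i^s(\by)\mid 1\le i\le n,\ \by\in\Omega_k,\ s\ge0,\ \Phi_i^{[0,s]}(\by)\subset\Omega\}.
\end{align*}
The set $\Omega_1$ is open by transversality, and hence all $\Omega_k$ are open. We call $\Omega$ \emph{accessible} if $\Omega\setminus\bigcup_k\Omega_k$ is a null set.

Finally, \eqref{eq:sys} is \emph{stabilizable with rate} $C>0$ if for every $\bw_0\in H$ there is a control with values in $U_0$ such that
\begin{align}\label{def:cost}
\int_0^\infty e^{Ct}\left(\|\bw(t)\|^2+\|\bu(t)\|_U^2\right)\dd t<\infty.
\end{align}
With $D_0:=\{\psi\in D\mid\langle g,\gamma\psi\rangle_U=0\text{ for all }g\in U_0\}$, the associated Hautus test is
\begin{align}\label{ass:H}
\psi\in D_0,\quad G\psi=\lambda\psi,\quad\operatorname{Re}\lambda\ge-C/2\qquad\Longrightarrow\qquad\psi=0.
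\end{align}
Our main result is the following.

\begin{thm}\label{thm:main}
In the setting above the following statements hold.
\begin{enumerate}[(i)]
\item If there are weights satisfying \eqref{ass:res}, then $C_*\ge C_L$.
\item Let $0<C<C_*$. Then the following are equivalent.
\begin{enumerate}[(a)]
\item The system \eqref{eq:sys} is stabilizable with rate $C$.
\item The test \eqref{ass:H} holds.
\item There are a bounded operator $F:H\to U_0$ of finite rank, a quadratic form $V$ equivalent to $\|\cdot\|^2$ and $C'>C$ such that \eqref{eq:sys} with $\bu=F\bw$ is well posed and
\[
\ddt V(\bw(t))\le-C'V(\bw(t)).
\]
\end{enumerate}
\item Let the $\cC_i$ be relatively open, let $\Omega$ be accessible and let $\mathbf{1}\in U_0$. For $r\in\{0,1,\dots,\infty\}$ and $C>0$ the set
\[
\fB_C:=\{\bB\in C^r(\Ob;\R^{n\times n})\mid C_*(\bB)>C\}
\]
is open, and (a)--(c) hold on an open and dense subset of $\fB_C$.
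\item Assume that no pair $\{i,j\}$, $i\ne j$, is resonant at any point of $\Ob$. Then $C_*=\min_ic_i$. For every $\bB$, $U_0$ and $C>0$, the system is stabilizable with rate $C$ if and only if $C<\min_ic_i$ and \eqref{ass:H} holds.
\end{enumerate}
\end{thm}

The assumption of (iv) holds for an open and dense set of velocity fields, see Proposition \ref{prop:fields}. The exceptional set in (iii) can be nonempty, see Section \ref{sec:ex}. The feedback in (c) uses the state in $\Omega$. Remark \ref{rem:output} gives a version which measures only one number at the boundary.

\section{Proof of Theorem \ref{thm:main}}\label{sec:prf}

Throughout, $M$ denotes positive constants which may change from line to line. For the Lyapunov function $L(\bw):=\int_\Omega\bw^T\cE\bw\dd\bx$ of \cite{HT1}, integration by parts gives
\begin{align}\label{eq:energy}
\ddt L(\bw)+C_LL(\bw)=-\sum_{i=1}^n\int_{\partial\Omega}w_i^2e^{\mu_i}(\ba_i\cdot\bn)\dd\sigma+\int_\Omega\bw^T\bQ\bw\dd\bx.
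\end{align}
Under \eqref{ass:res} the volume integral has no sign. We show that its time integral becomes non-positive in the limit along solutions which tend weakly to zero. Afterwards we deal with the finitely many remaining modes.

\subsection{Extension across the Boundary}

Let $\Psi_i^h(t,\bx):=(t+h,\Phi_i^h(\bx))$ be the flow of $X_i$. The first lemma lets us work on $\R^{1+d}$ without any assumption on glancing characteristics.

\begin{lem}\label{lem:ext}
Let $f$ solve $X_if=q$ in $(0,T)\times\Omega$ with initial value $f_0$ and inflow value $f_-$, and extend $f$ by zero to $\R^{1+d}$. Then
\[
\|f\circ\Psi_i^h-f\|^2_{L^2(\R^{1+d})}\le M|h|\left(\|f_0\|^2+\|f_-\|^2+\|q\|^2\right),\qquad|h|\le1.
\]
All norms are $L^2$ norms, that of $f_-$ with the weight $|\ba_i\cdot\bn|$, and $M$ does not depend on the data.
\end{lem}

\begin{proof}
We use the coordinates $(t,\by)\mapsto(t,\Phi_i^t(\by))$. Their Jacobian is bounded above and below on the relevant compact set, and $\Psi_i^h$ becomes a translation in $t$. We may thus assume $h>0$.

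Fix $\by$ and put $\varphi(t):=f(t,\Phi_i^t(\by))$. The set of $t\in(0,T)$ with $\Phi_i^t(\by)\in\Omega$ is a disjoint union of open intervals $I$, and $\varphi'=q$ on each of them. If $t$ and $t+h$ lie in the same interval, then $|\varphi(t+h)-\varphi(t)|^2\le h\int_t^{t+h}q^2$. Otherwise we use the bound $2\varphi(t)^2+2\varphi(t+h)^2$. In that case the first term vanishes unless $t$ lies in some $I$ within distance $h$ of its right end. The second vanishes unless $t+h$ lies in some $I$ within distance $h$ of its left end. Therefore
\[
\int_\R|\varphi(t+h)-\varphi(t)|^2\dd t\le\sum_I\Big(h^2\int_Iq^2+4h\sup_I\varphi^2\Big),\qquad
\sup_I\varphi^2\le2\varphi(\inf I+)^2+2T\int_Iq^2.
\]
For almost every $\by$, each $\varphi(\inf I+)$ is a value of $f_0$ or $f_-$. By the area formula the integral of $\sum_I\varphi(\inf I+)^2$ with respect to $\by$ is at most $M(\|f_0\|^2+\|f_-\|^2)$. Integration in $\by$ completes the proof.
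\end{proof}

\subsection{Estimating the Volume Integral for Weakly Null Sequences}

We recall the facts on defect measures that we need \cite{Ger,Tar}. Let $\bv^k\rightharpoonup0$ in $L^2(\R^{1+d})^n$, with supports in a fixed compact set. Along a subsequence there is a Hermitian non-negative matrix $(m_{ij})$ of finite measures on $\R^{1+d}\times\mathbb{S}^d$ such that
\[
(\mathcal{P}v_i^k,v_j^k)_{L^2}\to\int p\dd m_{ij}
\]
for every classical pseudodifferential operator $\mathcal{P}$ of order zero with principal symbol $p$. We identify $\mathbb{S}^d$ with the set of rays of covectors. We write $m[v]$ for the measure of a scalar sequence, passing to subsequences where necessary.
\begin{enumerate}[(M1)]
\item If $X$ is a smooth vector field and $Xv^k$ is bounded in $L^2$, then $m[v]$ is carried by the zero set of $p_X(z,\zeta):=\zeta\cdot X(z)$.
\item The total variation of $m[v]-m[\tilde v]$ is at most $\limsup\|v^k-\tilde v^k\|(\|v^k\|+\|\tilde v^k\|)$. Indeed, $\limsup\|\mathcal{P}f^k\|\le\sup|p|\limsup\|f^k\|$ for weakly null sequences with supports in a fixed compact set.
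\item Let $\Psi$ be a diffeomorphism and $\hat\Psi(z,\zeta):=(\Psi(z),D\Psi(z)^{-T}\zeta)$. Then the sequence $|\det D\Psi|^{1/2}\,v^k\circ\Psi$ has the measure $N\mapsto m[v](\hat\Psi(N))$. This is the transformation rule for principal symbols.
\end{enumerate}

\begin{lem}\label{lem:cc}
Let $\bv^k\rightharpoonup0$ in $L^2(\R^{1+d};\R^n)$ be supported in $K:=[0,T]\times\Ob$, and assume
\begin{align}\label{eq:equi}
\lim_{h\to0}\sup_k\|v_i^k\circ\Psi_i^h-v_i^k\|=0,\qquad i=1,\dots,n.
\end{align}
Let $\mathbf{R}$ be a continuous real symmetric matrix function on $K$. Assume that the block $(R_{ij}(t,\bx))_{i,j\in J}$ is negative semidefinite whenever $J$ is resonant at $\bx$. Then
\[
\limsup_{k\to\infty}\int_K(\bv^k)^T\mathbf{R}\bv^k\dd\bx\dd t\le0.
\]
\end{lem}

\begin{proof}
We pass to a subsequence which realizes the upper limit and has a defect measure $(m_{ij})$. This measure is carried by $K\times\mathbb{S}^d$.

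\emph{Step 1: $m_{ii}$ is carried by $\{p_{X_i}=0\}$.} Put $v^{k,\delta}:=\delta^{-1}\int_0^\delta v_i^k\circ\Psi_i^h\dd h$. For fixed $\delta$ this sequence is weakly null, and $X_iv^{k,\delta}=\delta^{-1}(v_i^k\circ\Psi_i^\delta-v_i^k)$ is bounded in $L^2$. So (M1) applies to it. By \eqref{eq:equi} and (M2), its measure tends to $m_{ii}$ in total variation as $\delta\to0$.

\emph{Step 2: for every smooth vector field $Y$ on $\R^{1+d}$ the set}
\[
N_{i,Y}:=\{p_Y=0,\ p_{[X_i,Y]}\ne0\}
\]
\emph{is $m_{ii}$-null.} We have
\[
\frac{\textup{d}}{\textup{d}h}\,p_Y(\hat\Psi_i^h(z,\zeta))=\frac{\textup{d}}{\textup{d}h}\,\zeta\cdot D\Psi_i^h(z)^{-1}Y(\Psi_i^h(z))=p_{[X_i,Y]}(\hat\Psi_i^h(z,\zeta)).
\]
The times at which an orbit of $\hat\Psi_i^h$ meets the conic set $N_{i,Y}$ are therefore simple zeros of a smooth function. There are at most countably many of them, and Fubini's theorem gives
\[
\int_0^1m_{ii}(\hat\Psi_i^h(N_{i,Y}))\dd h=0.
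\]
On the other hand, $\det D\Psi_i^h\to1$ locally uniformly as $h\to0$. By \eqref{eq:equi}, (M2) and (M3), the integrand tends to $m_{ii}(N_{i,Y})$. This number is thus zero.

\emph{Step 3: conclusion.} Write $m_{ij}=\Theta_{ij}\nu$, where $\nu=\sum_im_{ii}$ and the matrix $\Theta$ is Hermitian and non-negative. For $\rho=(t,\bx,\zeta)$ let $J(\rho):=\{i\mid\Theta_{ii}(\rho)>0\}$. There are countably many brackets
\[
Y=[X_{i_1},[X_{i_2},\dots,[X_{i_{l-1}},X_{i_l}]\dots]],\qquad l\ge1.
\]
By Steps 1 and 2, the following holds for $\nu$-almost every $\rho$: for all $i\in J(\rho)$ and all these $Y$ we have $p_{X_i}(\rho)=0$ and $\rho\notin N_{i,Y}$. Induction on $l$ shows that $p_Y(\rho)=0$ whenever all indices of $Y$ lie in $J(\rho)$. Such brackets span the Lie algebra generated by the $X_i$, $i\in J(\rho)$. Since $\zeta\ne0$, the set $J(\rho)$ is resonant at $\bx$.

The non-negative matrix $\Theta(\rho)$ vanishes outside the block $J(\rho)\times J(\rho)$. Hence $\tr(\mathbf{R}\Theta)\le0$ almost everywhere. The limit in question equals $\int\tr(\mathbf{R}\Theta)\dd\nu$, as one sees by approximating $\mathbf{R}$ uniformly by smooth matrices.
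\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Let $\bw_0^k\rightharpoonup0$ with $L(\bw_0^k)\le1$. Put $\bw^k(t):=S(t)\bw_0^k$ on $(0,T)\times\Omega$ and extend by zero. This sequence is weakly null, and it satisfies \eqref{eq:equi} by Lemma \ref{lem:ext}. The boundary term in \eqref{eq:energy} is non-positive, so
\[
e^{C_LT}L(S(T)\bw_0^k)\le1+\int_0^T\int_\Omega e^{C_Lt}(\bw^k)^T\bQ\bw^k\dd\bx\dd t.
\]
By \eqref{ass:res} and Lemma \ref{lem:cc}, the upper limit of the right-hand side is at most one. The essential norm of a Hilbert space operator $A$ is the supremum of $\limsup\|Af^k\|$ over weakly null sequences in the unit ball. Since $L$ is equivalent to $\|\cdot\|^2$, we obtain $\|S(T)\|^2_{\ess}\le Me^{-C_LT}$ with $M$ independent of $T$.
\end{proof}

\subsection{Constructing the Feedback}\label{sec:feedback}

Let $C<C_*$. We use the following splitting \cite[Corollary IV.2.11, Theorem V.3.1]{EN}. In the half-plane $\operatorname{Re}\lambda\ge-C/2$ the spectrum of the generator of $S$ consists of finitely many eigenvalues of finite algebraic multiplicity. Their Riesz projection $P$ satisfies
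\begin{align}\label{eq:split}
\|S(t)(I-P)\|\le Me^{-C''t/2}\quad\text{for some }C''\in(C,C_*).
\end{align}
The projection is real, and the same statements hold for $G$ and $P^*$. In particular $\lambda-G:D\to H$ is a Fredholm operator for $\operatorname{Re}\lambda>-C_*/2$.

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Clearly (c) implies (a). If $\psi\neq0$ violates \eqref{ass:H}, then \eqref{eq:green} gives $\langle\bw(t),\psi\rangle=e^{\lambda t}\langle\bw_0,\psi\rangle$ for every control. Then \eqref{def:cost} fails whenever $\langle\bw_0,\psi\rangle\ne0$. Thus (a) implies (b).

Assume (b). Let $\psi^1,\dots,\psi^N$ be a real basis of $\ran P^*\subset D$, and let $z_l:=\langle\bw,\psi^l\rangle$. These are coordinates of $P\bw$. By \eqref{eq:green},
\[
\dot{\mathbf{z}}=\mathbf{K}\mathbf{z}+\mathbf{N}\bu,\qquad\text{where}\quad G\psi^l=\sum_jK_{lj}\psi^j,\quad(\mathbf{N}\bu)_l=\langle\bu,\gamma\psi^l\rangle_U.
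\]
A left eigenvector $\eta$ of $\mathbf{K}$ which annihilates $\mathbf{N}U_0$ would give the eigenfunction $\sum_l\eta_l\psi^l\in D_0$, contrary to (b). Hence this finite-dimensional system is controllable. By pole placement there is a linear map $F_0:\R^N\to U_0$ with $|\exp(t(\mathbf{K}+\mathbf{N}F_0))|\le Me^{-C''t/2}$. We set $F\bw:=F_0\mathbf{z}$.

In the closed loop $\mathbf{z}$ solves an autonomous ODE. This determines $\bu$ and hence a unique solution $\bw(t)=:S_F(t)\bw_0$. Continuous dependence on the control gives
\[
\|\bw(t+s)-S(s)\bw(t)\|\le M\|\bu\|_{L^2(t,t+1;U)}\le Me^{-C''t/2}\|\bw_0\|,\qquad0\le s\le1.
\]
We apply $I-P$, sum over unit time steps and use \eqref{eq:split}. Together with the decay of $\mathbf{z}$ this yields $\|S_F(t)\|\le M(1+t)e^{-C''t/2}$. For $C'\in(C,C'')$ the quadratic form
\[
W(\bw_0):=\int_0^\infty e^{C't}\|S_F(t)\bw_0\|^2\dd t
\]
is therefore bounded, and $\ddt W(\bw)=-C'W(\bw)-\|\bw\|^2$. Since $F$ is bounded, \eqref{eq:energy} with $\mu_i=0$ gives $\ddt\|\bw\|^2\le M_1\|\bw\|^2$ for some $M_1>0$. Thus $V:=\|\cdot\|^2+(M_1+C')W$ satisfies (c).
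\end{proof}

\subsection{Verifying the Hautus Test for Generic Couplings}\label{sec:generic}

We write $G_\bB=G_0-\bB^T$. The restriction of a Fredholm operator to a closed subspace has a finite-dimensional kernel and a closed range. For such operators the index lies in $\mathbb{Z}\cup\{-\infty\}$. Under perturbations of small norm the index is constant and the dimension of the kernel cannot increase \cite[Theorems IV.5.17, IV.5.22]{Kato}.

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
\emph{Step 1: openness.} By submultiplicativity, $C_*>C$ holds if and only if $\|S(t)\|_{\ess}<e^{-Ct/2}$ for some $t>0$. Since $S(t)$ depends norm-continuously on $\bB$, the set $\fB_C$ is open.

Let $\bB_1\in\fB_C$, take $C''$ from \eqref{eq:split}, and let $C<C'<C''$. Put $\Pi:=\{\operatorname{Re}\lambda>-C'/2\}$. Surround the eigenvalues of $G_{\bB_1}$ in $\Pi$ by small disjoint discs whose closures lie in $\Pi$. By \eqref{eq:split} the resolvent is bounded on the rest of $\Pi$. For $\bB$ near $\bB_1$ we therefore have $\bB\in\fB_{C'}$, and the spectrum of $G_\bB$ in $\Pi$ stays in the discs with constant total multiplicity.

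Suppose that \eqref{ass:H} fails along a sequence converging to $\bB_1$. A subsequence of the corresponding eigenvalues converges to some $\lambda$ with $\operatorname{Re}\lambda\ge-C/2$. Then $\lambda-G_{\bB_1}$ is not injective on $D_0$, since injectivity would persist under small perturbations. So \eqref{ass:H} fails at $\bB_1$, and it is an open condition.

To prove density, we assume that \eqref{ass:H} fails on a nonempty open set $\cV\subset\fB_C$ and derive a contradiction. We shrink $\cV$ several times, first to a neighborhood as above.

\emph{Step 2: a smooth family of eigenfunctions in $D_0$.} The number of distinct eigenvalues in $\Pi$ is bounded and lower semicontinuous on $\cV$. Near a point where it is maximal no eigenvalue splits. There the eigenvalues are
\[
\lambda_l(\bB)=\tr(G_\bB P_l(\bB))/\operatorname{rank}P_l(\bB),
\]
with the individual Riesz projections $P_l(\bB)$ of $G_\bB$. They are thus smooth functions of $\bB$ with respect to the supremum norm.

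The finitely many sets on which $\lambda_l(\bB)-G_\bB$ is not injective on $D_0$ are relatively closed and cover $\cV$. One of them has an interior point. After shrinking $\cV$ and dropping the index $l$, the operator
\[
A(\bB):=\lambda(\bB)-G_\bB:D_0\to H
\]
has a nontrivial kernel for all $\bB\in\cV$. We shrink $\cV$ again, to a neighborhood of a point $\bB_2$ where the dimension of the kernel is minimal. This dimension is then constant.

Write $D_0=\ker A(\bB_2)\oplus D_1$ with $D_1$ closed, and let $\pi$ be a bounded projection onto $\ran A(\bB_2)$. Near $\bB_2$ the operator $\pi A(\bB)$ maps $D_1$ isomorphically onto $\ran A(\bB_2)$. Its kernel in $D_0$ contains $\ker A(\bB)$ and has the same dimension, so the two agree. For $0\ne\psi^0\in\ker A(\bB_2)$, the formula
\[
\psi(\bB):=\psi^0-\left(\pi A(\bB)|_{D_1}\right)^{-1}\pi A(\bB)\psi^0
\]
therefore defines, after a last shrinking, a smooth map $\cV\to D_0\setminus\{0\}$ with $A(\bB)\psi(\bB)=0$.

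\emph{Step 3: a point where the support does not grow.} Let $E(\bB):=\{\bx\in\Omega\mid\psi(\bB)(\bx)\ne0\}$. For every measurable $Z\subset\Omega$ the function
\[
\bB\mapsto|E(\bB)\cap Z|=\sup_{k\in\mathbb{N}}\int_Z\min(1,k|\psi(\bB)|)\dd\bx
\]
is lower semicontinuous. Since $\cV$ is a Baire space, $\bB\mapsto|E(\bB)|$ has a point of continuity. From now on $\bB$ denotes such a point, and $E,\psi,\lambda$ denote the corresponding objects. Lower semicontinuity with $Z=E$ shows that
\begin{align}\label{eq:supp}
|E(\tilde\bB)\setminus E|\to0\quad\text{as }\tilde\bB\to\bB.
\end{align}
Let $\dot\psi\in D_0$ and $\dot\lambda$ be the derivatives in a direction $\dot\bB\in C_c^\infty(\Omega;\R^{n\times n})$. By \eqref{eq:supp}, the difference quotients of $\psi$ tend to zero in measure on $\Omega\setminus E$. Hence $\dot\psi=0$ almost everywhere outside $E$. Differentiating the eigenvalue equation gives
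\begin{align}\label{eq:var}
(\lambda-G_\bB)\dot\psi+\dot\lambda\psi=-\dot\bB^T\psi.
\end{align}

\emph{Step 4: the index.} Let $H_E$ consist of the functions in $H$ which vanish outside $E$, and let $D_E:=D_0\cap H_E$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applied along characteristics, this shows that
\[
A_{z,\theta}:=z-G_{\theta\bB}\quad\text{maps }D_E\text{ into }H_E,\qquad z\in\mathbb{C},\ \theta\in[0,1].
\]
We regard $A_{z,\theta}$ as an operator between these two spaces.

By \eqref{eq:var}, the closed complex subspace $\ran A_{\lambda,1}+\mathbb{C}\psi$ of $H_E$ contains all functions $\dot\bB^T\psi$. If $f\in H_E$ annihilates these functions, then $f_i\psi_j=0$ almost everywhere for all $i,j$, and so $f=0$. The subspace is therefore all of $H_E$. Thus the range of $A_{\lambda,1}$ has codimension at most one. Its kernel contains $\psi$, so its index is non-negative.

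Choose a real $z_0>0$ in the resolvent set of $G_{\theta\bB}$ for all $\theta\in[0,1]$. We first move $z$ from $\lambda$ to $z_0$ within $\Pi$, keeping $\theta=1$, and then move $\theta$ from one to zero. Along this path $A_{z,\theta}$ is the restriction of a Fredholm operator, so the index is constant. Hence $A_{z_0,0}$ has a non-negative index. It is injective, and consequently
\begin{align}\label{eq:onto}
z_0-G_0:D_E\to H_E\quad\text{is bijective.}
\end{align}

\emph{Step 5: accessibility.} The coupling no longer appears in \eqref{eq:onto}. Let $\tau_i(\bx)\in(0,\infty]$ be the backward exit time of $\bx$ from $\Omega$ along $\ba_i$. Put $v_i(\bx):=e^{-z_0\tau_i(\bx)}$ if the backward characteristic ends in $\cC_i$, and $v_i(\bx):=0$ otherwise. Then $e^{z_0t}\bv$ solves \eqref{eq:sys} with zero coupling and the control $e^{z_0t}\mathbf{1}$. By \eqref{eq:green} and $\mathbf{1}\in U_0$,
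\[
\langle\bv,(z_0-G_0)\phi\rangle=\langle\mathbf{1},\gamma\phi\rangle_U=0\qquad\text{for all }\phi\in D_E.
\]
Now \eqref{eq:onto} gives $\bv=0$ almost everywhere on $E$, that is $|E\cap\Omega_1|=0$.

Again by \eqref{eq:onto}, the resolvent $(z_0-G_0)^{-1}$ leaves $H_E$ invariant. Its transpose
\[
f\mapsto\Big(\int_0^{\tau_i(\bx)}e^{-z_0s}f_i(\Phi_i^{-s}(\bx))\dd s\Big)_{i=1,\dots,n}
\]
therefore preserves the functions which vanish on $E$. Suppose that $|E\cap\Omega_k|=0$, and let every $f_i$ be the indicator function of $\Omega_k$. Since $\Omega_k$ is open, the image of $f$ is nonzero at every point of $\Omega_{k+1}$. Thus $|E\cap\Omega_{k+1}|=0$. By induction and accessibility $|E|=0$, which contradicts $\psi\ne0$.
\end{proof}

\subsection{Computing the Optimal Rate}

\begin{proof}[Proof of Theorem \ref{thm:main} (iv)]
Now only singletons are resonant. Let $\bw^k$ be solutions with $\bw_0^k\rightharpoonup0$ in $H$ and $\bu^k\rightharpoonup0$ in $L^2(0,T;U)$. Let $\tilde\bw^k$ solve the problem with the same data and with $\bB$ replaced by its diagonal. We claim that
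\begin{align}\label{eq:decouple}
\|\bw^k(T)-\tilde\bw^k(T)\|\to0.
\end{align}
The difference $r_i^k:=w_i^k-\tilde w_i^k$ has zero data and solves $X_ir_i^k+b_{ii}r_i^k=-\sum_{j\ne i}b_{ij}w_j^k$. For $\kappa\ge\sup|\beta_i|$, integration by parts gives
\[
e^{-\kappa T}\|r_i^k(T)\|^2\le-2\sum_{j\ne i}\int_0^T\int_\Omega e^{-\kappa t}b_{ij}r_i^kw_j^k\dd\bx\dd t.
\]
Consider the vector with $i$-th entry $r_i^k$ and the other entries $w_j^k$. It is weakly null and satisfies \eqref{eq:equi} by Lemma \ref{lem:ext}. The integrand is a quadratic form in this vector with zero diagonal. Lemma \ref{lem:cc} yields \eqref{eq:decouple}.

Let $\tilde S_i$ be the semigroup of the $i$-th decoupled equation. The solution formula along characteristics and Liouville's formula give
\begin{align}\label{eq:scalar}
\|\tilde S_i(T)f\|^2=\int_{\{\Phi_i^{[0,T]}(\bx)\subset\Omega\}}f(\bx)^2\exp\Big(-\int_0^T\beta_i(\Phi_i^t(\bx))\dd t\Big)\dd\bx.
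\end{align}
The domain of integration is open. Hence the limit \eqref{def:ci} exists, and $-c_i/2$ is the growth bound of $\tilde S_i$. By \eqref{eq:decouple} with $\bu^k=0$, the operator $S(T)-\diag(\tilde S_i(T))$ is compact. Thus $C_*\ge\min_ic_i$.

Next let $\Phi_i^{[0,T]}(\bx)\subset\Omega$. Take $\bw_0^k$ of norm one, with only an $i$-th component, and supported in the ball of radius $1/k$ about $\bx$. Then $\bw_0^k\rightharpoonup0$. In the decoupled system the control has no influence on characteristics which have stayed in $\Omega$ since $t=0$. Hence \eqref{eq:decouple} and \eqref{eq:scalar} show that, for any weakly null sequence of controls,
\begin{align}\label{eq:lower}
\liminf_{k\to\infty}\|\bw^k(t)\|^2\ge\exp\Big(-\int_0^t\beta_i(\Phi_i^s(\bx))\dd s\Big),\qquad0\le t\le T.
\end{align}
With $\bu^k=0$ this gives $C_*\le c_i$, and so $C_*=\min_ic_i$.

In view of (ii), it remains to show that stabilizability with rate $C$ implies $C<c_i$ for every $i$. We use a Datko-type argument. The pairs $(\bw_0,\bu)$ with finite cost \eqref{def:cost} form a Hilbert space, whose squared norm is $\|\bw_0\|^2$ plus the cost. The map $(\bw_0,\bu)\mapsto\bw_0$ is onto $H$ and thus has a bounded linear right inverse. So we can choose $\bu$ linearly in $\bw_0$ with cost at most $M_0\|\bw_0\|^2$. The controls belonging to the above $\bw_0^k$ are then weakly null.

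Put $\varphi(t):=\exp(Ct-\int_0^t\beta_i(\Phi_i^s(\bx))\dd s)$. Fatou's lemma and \eqref{eq:lower} give $\int_0^T\varphi\le M_0$. Starting from $\Phi_i^s(\bx)$ instead of $\bx$, we obtain
\[
I(s):=\int_s^T\varphi(t)\dd t\le M_0\varphi(s)=-M_0I'(s),\qquad0\le s\le T.
\]
Since $\beta_i$ is bounded, it follows for $T\ge1$ that $\varphi(T)\le MI(T-1)\le Me^{-T/M_0}$, with $M$ independent of $\bx$ and $T$. Therefore $c_i\ge C+1/M_0$.
\end{proof}

We close this section with a comparison and an extension.

\begin{rem}\label{rem:HT}
In \cite[Theorem 2.1]{HT1} one assumes $-(\bB^T\cE+\cE\bB)\le\mathcal{D}\cE$ for a diagonal matrix $\mathcal{D}$, and $\ba_i\cdot\nabla\mu_i+\nabla\cdot\ba_i+\mathcal{D}_{ii}=-C_L^{(i)}\le-C_L$. This gives $\bQ\le\diag(C_L-C_L^{(i)})\cE\le0$, and the decay estimate of that theorem follows from \eqref{eq:energy}. It is the case of Theorem \ref{thm:main} in which there is no eigenvalue to test for $C<C_L$, so that $F=0$ and $V=L$ are admissible. For the linearized Hamilton--Jacobi equations of \cite{HT1} all velocities coincide. There every index set is resonant, and \eqref{ass:res} is the same as $\bQ\le0$.
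\end{rem}

\begin{rem}\label{rem:output}
A Luenberger observer gives a feedback based on boundary measurements. Let $\mathcal{O}_i\subset\Gamma_i^+$ be relatively open and
\[
y[\bw]:=\sum_{i=1}^n\int_{\mathcal{O}_i}w_i\,(\ba_i\cdot\bn)\dd\sigma.
\]
Assume $0<C<C_*$ and \eqref{ass:H}. Assume also that $y$ does not vanish on any eigenfunction of the generator of $S$ with $\operatorname{Re}\lambda\ge-C/2$. By pole placement there is $\ell\in\ran P$ such that the dynamics on $\ran P$, with the added term $\ell\,y[\cdot]$, decay like $e^{-C''t/2}$. Let $\hat\bw$ solve \eqref{eq:sys} with zero initial value and the source $\ell\,(y[\hat\bw]-y[\bw])$, and use $\bu=F\hat\bw$ in both systems.

The error $\mathbf{e}=\hat\bw-\bw$ has zero inflow, and $(I-P)\mathbf{e}(t)=S(t)(I-P)\mathbf{e}(0)$. By \eqref{eq:split}, the output of this part is $O(e^{-C''t/2})$ in $L^2(t,t+1)$. It drives the stable ODE for $P\mathbf{e}$, and $F\mathbf{e}$ in turn drives the stable ODE for $\mathbf{z}$. This cascade has a unique solution. As in Section \ref{sec:feedback} we get $\|\bw(t)\|^2\le Me^{-C't}\|\bw_0\|^2$ for $C'\in(C,C'')$.

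The additional assumption is \eqref{ass:H} for the adjoint system with the scalar control on the $\mathcal{O}_i$. That system has the velocities $-\ba_i$, the coupling $\bB^T-\diag(\nabla\cdot\ba_i)$ and the same $C_*$. By Theorem \ref{thm:main} (iii), the assumption holds on an open dense subset of $\fB_C$ if $\Omega$ is accessible from the $\mathcal{O}_i$ along the $-\ba_i$.
\end{rem}

\section{Application to Stabilization from a Small Boundary Patch}\label{sec:app}

Accessibility holds for every nonempty open control region if the velocities point in all directions, in the sense that
\begin{align}\label{ass:conv}
0\in\operatorname{int}\operatorname{conv}\{\ba_1(\bx),\dots,\ba_n(\bx)\}\quad\text{for all }\bx\in\Omega.
\end{align}
To see this, fix $\bx\in\Omega$. Choose $\theta\in(0,\infty)^n$ with $\sum_i\theta_i\ba_i(\bx)=0$, and a linear right inverse $\Lambda$ of $s\mapsto\sum_is_i\ba_i(\bx)$. For $\by$ in a small ball about zero, $s=\theta+\Lambda\by$ has positive entries. As $\varepsilon\to0$, the maps
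\[
\by\mapsto\varepsilon^{-1}\left(\Phi_1^{-\varepsilon s_1}\circ\dots\circ\Phi_n^{-\varepsilon s_n}(\bx)-\bx\right)
\]
converge in $C^1$ to $\by\mapsto-\by$. For small $\varepsilon$ their images thus contain a neighborhood of zero. So $\bx$ can be reached within $\Omega$ from every point near $\bx$. The nonempty open set $\bigcup_k\Omega_k$ is therefore closed in $\Omega$, and it equals $\Omega$.

\subsection{Generic Velocity Fields}

The following is a variant of Lobry's transversality argument \cite{Lob}.

\begin{prop}\label{prop:fields}
The assumption of Theorem \ref{thm:main} (iv) holds for a set of $(\ba_1,\dots,\ba_n)$ which is open and dense in the $C^\infty(\Ob)$ topology.
\end{prop}

\begin{proof}
Openness follows from the compactness of $\Ob$. For density it suffices to treat one pair $\{i,j\}$. It is not resonant at $\bx$ if the $d\times2d$ matrix with the columns $\operatorname{ad}_{\ba_i}^k(\ba_j-\ba_i)(\bx)$, $0\le k<2d$, has rank $d$.

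Replace $\ba_i,\ba_j$ by $\ba_i+\mathbf{p},\ba_j+\mathbf{q}$, with polynomial fields of degree less than $2d$. On the set where $(\ba_i+\mathbf{p})(\bx)\ne0$, the matrix is a submersion as a function of $(\bx,\mathbf{p},\mathbf{q})$. Indeed, in flow box coordinates $\operatorname{ad}^k_{\ba_i+\mathbf{p}}=\partial_1^k$, and $\mathbf{q}$ realizes every jet of order $2d-1$. The matrices of rank less than $d$ form finitely many submanifolds of codimension at least $d+1$. The same argument applies with $i$ and $j$ exchanged. The set where both perturbed fields vanish has codimension $2d\ge d+1$.

The resonant triples $(\bx,\mathbf{p},\mathbf{q})$ thus lie in finitely many submanifolds of codimension greater than $d$. Their projection to the space of $(\mathbf{p},\mathbf{q})$ is a null set.
\end{proof}

\begin{cor}\label{cor:rate}
Assume that no pair is resonant in $\Ob$ and that \eqref{ass:conv} holds. Let the scalar control act on one component, on an arbitrary nonempty relatively open part of its inflow boundary. Then for all $\bB$ in a residual subset of $C^r(\Ob;\R^{n\times n})$ and all $C>0$,
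\[
\eqref{eq:sys}\text{ is stabilizable with rate }C\quad\Longleftrightarrow\quad C<\min_ic_i.
\]
If the transit times of all fields are bounded, every rate is attained for these $\bB$.
\end{cor}

\begin{proof}
For rational $C_1>0$ take the union of the open dense subset of $\fB_{C_1}$ from Theorem \ref{thm:main} (iii) and the complement of $\overline{\fB_{C_1}}$. This set is open and dense. Let $\bB$ lie in all these sets, and let $C<\min_ic_i=C_*$. Then \eqref{ass:H} holds for a rational rate $C_1\in(C,C_*)$, and hence for $C$. Both implications now follow from Theorem \ref{thm:main} (iv).
\end{proof}

The bound $C<\min_ic_i$ is necessary for every choice of $\cC_i$ and $U_0$. In the situation of Corollary \ref{cor:rate}, one scalar control on a small patch therefore attains the same rates as arbitrary controls on the whole inflow boundary.

\subsection{Constant Velocities}

For constant $\ba_i$, a set is resonant exactly when its velocities lie in an affine hyperplane. For $d\ge2$ this includes all pairs, so Theorem \ref{thm:main} (iv) does not apply. Still, $C_*$ can be computed by expanding in the number of couplings, as in \cite{Jor,Vid}.

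Let $\cJ$ be the family of nonempty sets $J=\{i\mid\tau+\ba_i\cdot\xi=0\}$ with $(\tau,\xi)\ne0$. Let $S_J$ be the semigroup of the uncontrolled subsystem with the components $J$ and the coupling $(b_{ij})_{i,j\in J}$, extended by zero on the other components. Denote its growth bound by $-C_J/2$.

\begin{prop}\label{prop:const}
For constant velocities $C_*=\min_{J\in\cJ}C_J$. If zero is not a convex combination of $d$ or fewer velocities, then $C_*=\infty$ for every $\bB$.
\end{prop}

\begin{proof}
Let $S_i^0$ be the free transport semigroup of $\ba_i$ with zero inflow. The Dyson series writes $S(t)$ as an absolutely norm-convergent sum over words $(i_0,\dots,i_N)$. The term of such a word maps the component $i_0$ to the component $i_N$ and equals
\begin{align}\label{eq:dyson}
(-1)^N\int_{s_l\ge0,\ s_0+\dots+s_N=t}S^0_{i_N}(s_N)\,b_{i_Ni_{N-1}}\cdots b_{i_1i_0}\,S^0_{i_0}(s_0)\dd s_1\cdots\textup{d}s_N.
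\end{align}
Applied to $f$, it is pointwise bounded by $M\int|f(\bx-\sum_ls_l\ba_{i_l})|\dd s$, where $f$ is extended by zero. Suppose that the set of letters is not resonant. Then the affine map $s\mapsto\sum_ls_l\ba_{i_l}$ has rank $d$ on the simplex, and the image of $\textup{d}s$ has a bounded density. The term thus maps $L^2(\Omega)$ boundedly to $L^\infty(\Omega)$ and is a Hilbert--Schmidt operator.

A nonempty intersection of two members of $\cJ$ belongs to $\cJ$, as one sees from the covector $(\tau,\xi)+\varepsilon(\tau',\xi')$ with small $\varepsilon>0$. So every resonant set lies in a smallest member of $\cJ$. Let $W_J(t)$ be the sum over the words whose set of letters has the smallest member $J$. Then $S(t)-\sum_{J}W_J(t)$ is compact, and $S_J=\sum_{J'\in\cJ,\,J'\subset J}W_{J'}$. By induction each $W_J$ is a linear combination of the $S_{J'}$ with constant coefficients. Hence $\|S(t)\|_{\ess}\le M\max_J\|S_J(t)\|$ with $M$ independent of $t$.

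Conversely, let $J\in\cJ$ be given by $(\tau,\xi)$, so that $\xi\ne0$. Let $f$ have only components in $J$. In the expansion of $e^{-\mathrm{i}k(\tau t+\xi\cdot\bx)}S(t)(e^{\mathrm{i}k\xi\cdot\bx}f)$, the integrand of \eqref{eq:dyson} acquires the factor $\exp(-\mathrm{i}k\sum_ls_l(\tau+\ba_{i_l}\cdot\xi))$. For words with all letters in $J$ this factor is one. For the other words with $i_0\in J$ the phase is not constant on the simplex, and their terms tend to zero as $k\to\infty$ by the Riemann--Lebesgue lemma. The limit is therefore $S_J(t)f$. Since $e^{\mathrm{i}k\xi\cdot\bx}f\rightharpoonup0$, we get $\|S(t)\|_{\ess}\ge\|S_J(t)\|$.

Under the last assumption, Carath\'eodory's theorem in a hyperplane shows that zero is not in the convex hull of $\{\ba_i\mid i\in J\}$ for any $J\in\cJ$. So there is $\eta$ with $\ba_i\cdot\eta\ge1$ for all $i\in J$. By \eqref{eq:dyson}, $S_J(t)=0$ for $t>|\eta|\operatorname{diam}\Omega$.
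\end{proof}

Combining this with Theorem \ref{thm:main} (ii) and (iii) for $C=1,2,\dots$ gives the following.

\begin{cor}\label{cor:const}
Let the velocities be constant and satisfy \eqref{ass:conv}, and assume that zero is not a convex combination of $d$ or fewer of them. Let the control be as in Corollary \ref{cor:rate}. Then for all $\bB$ in a residual subset of $C^r(\Ob;\R^{n\times n})$ and every $C>0$, there is $f\in H$ such that the feedback $u(t)=\langle\bw(t),f\rangle$ gives $\|\bw(t)\|^2\le Me^{-Ct}\|\bw_0\|^2$.
\end{cor}

\subsection{An Unstable System with Three Velocities}\label{sec:ex}

Let $\Omega$ be the unit disc and $\ba_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$ for $j=1,2,3$. Let the scalar control act on $w_1$ on an arbitrarily short open arc $\cC_1\subset\Gamma_1^-$. Corollary \ref{cor:const} applies. The velocities are not collinear, and no function decreases strictly along all of them. So the system is not covered by \cite{Bel} or \cite{LLWY}.

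Let $\vartheta\ge0$ be smooth, equal to one for $|\bx|\le1/2$ and zero for $|\bx|\ge3/4$. Define $\bB_\alpha$ by $b_{ii}=0$ and $b_{ij}=-\alpha\vartheta$ for $i\ne j$, where $\alpha>0$. We show that the uncontrolled system is unstable for large $\alpha$. Put $R_j:=\int_0^\infty e^{-s}S_j^0(s)\dd s$, and let $\chi$ be the indicator function of $\{|\bx|<1/8\}$. For $|\bx|\le1/8$ we have
\[
(R_3\vartheta R_2\vartheta R_1\vartheta\chi)(\bx)\ge e^{-3/8}\int_{(0,1/8)^3}\chi\Big(\bx-\sum_js_j\ba_j\Big)\dd s\ge\delta>0.
\]
Indeed, the map $s\mapsto\sum_js_j\ba_j$ is open and vanishes at the center of the cube. The integral is thus a positive lower semicontinuous function on a compact set.

All terms \eqref{eq:dyson} are positive operators. The word which repeats $(1,2,3)$ exactly $N$ times contributes at least $\alpha^{3N-1}\delta^N\chi$ to the third component of $\int_0^\infty e^{-t}S(t)(\chi,0,0)^T\dd t$. For $\alpha^3\delta>1$ this integral diverges, so the growth bound of $S$ is at least one. By \eqref{eq:split} there is an eigenvalue with positive real part, and it persists for all $\bB$ near $\bB_\alpha$.

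For these couplings no weights satisfy the hypotheses of \cite[Theorem 2.1]{HT1}. Nevertheless, a residual set of them is stabilized at every rate from the arc $\cC_1$. By Remark \ref{rem:output}, for a residual set it even suffices to measure the total outflow of one component through one short arc.

The example also shows that genericity cannot be omitted. Suppose that the chords from $\cC_1$ in the direction $\ba_1$ miss the support of $\vartheta$. For $\bB=\bB_\alpha$, every eigenfunction of $G$ satisfies $\ba_1\cdot\nabla\psi_1=\lambda\psi_1$ on these chords, with $\psi_1=0$ at their ends in $\Gamma_1^+$. Hence $\gamma\psi=0$, and the unstable system with the coupling $\bB_\alpha$ itself is not stabilizable from $\cC_1$.

\section{Summary}

For diagonal linear balance laws with smooth velocities, dissipativity on the resonant groups of components already gives decay up to finitely many modes. Below the essential decay rate, stabilizability is equivalent to a Hautus test. Under accessibility the test holds for generic couplings with one scalar control. If no two components are resonant, which is the generic situation, the attainable rates are exactly those below $\min_ic_i$ which pass the test. We have not determined the essential decay rate for general variable velocities with resonances, and we have not treated quasilinear systems.

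\end{document}
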